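\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib,algorithm,algcompatible}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\cA}{\mathcal A}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cL}{\mathcal L}
\newcommand{\cM}{\mathcal M}
\newcommand{\cT}{\mathcal T}
\newcommand{\one}{\mathbf 1}
\newcommand{\tn}{\tilde n}
\newcommand{\Reg}{\operatorname{Reg}}
\newcommand{\pen}{\operatorname{pen}}

\begin{document}
\title{\bf The Minimax Regret of Deep Spectral Q-learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
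\maketitle

\begin{abstract}
Mobile health studies record some covariates far more often than treatments are assigned. Deep spectral Q-learning, due to Gao, Shi and Song, handles such data by running fitted Q-iteration on principal component scores. We determine the minimax regret of this problem, up to logarithmic factors, for every profile of unexplained variance and every margin exponent $\eta$. Under exponential eigenvalue decay, the regret exponent improves from $(1+\eta)/(2+\eta+\rho+\eta\rho/2)$ to $(1+\eta)/(2+\eta+\rho)$, where $\rho$ is the ratio of effective dimension to smoothness. The bounds require only second moments of the state. They involve neither its ambient dimension, nor an eigenvector convergence rate, nor the Lipschitz constant of the networks. One multiscale algorithm attains them without knowing the spectrum, the smoothness or the margin.
\end{abstract}

\section{Introduction}
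A dynamic treatment regime chooses each treatment from the patient's current information. In mobile health, this information arrives at mixed frequencies. The OhioT1DM study \citep{marling}, for example, measures blood glucose every five minutes, while treatment decisions may be hours apart. The state then contains a long and strongly correlated vector $Z\in\R^m$.

\citet{gao} proposed to replace $Z$ by its first $\kappa$ principal component scores and to run $K$ steps of neural fitted Q-iteration, each on $n$ transitions. They assume that the eigenvalues are $O(e^{-\zeta k})$ and that every eigenvector is estimated at rate $n^{-\Delta}$. Up to logarithmic factors, their first theorem bounds the mean squared error of the Q-function by
\begin{equation}\label{eq:old}
n^{\alpha^*-1}+d_1^*\kappa/n+L_{\cF_0}\big(e^{-\zeta\kappa}-e^{-\zeta m}+n^{-2\Delta}\big)+\gamma^{2K}.
\end{equation}
Here $\alpha^*=\rho/(2+\rho)$ describes a class of compositions of H\"older functions, $d_1^*\ge m$ is a layer width, and $\gamma$ is the discount factor. The factor $L_{\cF_0}$ is the squared Lipschitz constant of the network class. It is controlled only by a product of layer widths, which can grow faster than any power of $n$. Their second theorem bounds the regret by the power $(1+\eta)/(2+\eta)$ of \eqref{eq:old}, under a margin condition with exponent $\eta$. Even when the first term dominates, this gives
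\begin{equation}\label{eq:oldreg}
n^{-(1+\eta)/(2+\eta+\rho+\eta\rho/2)}.
\end{equation}

In reinforcement learning, the analysis of fitted Q-iteration with deep networks builds on \citet{munos} and \citet{fan}. Margin conditions were used by \citet{shi} and \citet{hu}. The latter convert pointwise or $L_p$ errors into regret. They verify pointwise bounds for linear models, and for general function classes they rely on the mean squared error, which again gives the power $(1+\eta)/(2+\eta)$. More recently, \citet{chen} obtained $L_2$ rates for H\"older models of fixed dimension, and \citet{lin} studied functional actions. We know of no regret bound for compositional models that improves the exponent in \eqref{eq:oldreg}.

In classification, the exponent $(1+\eta)/(2+\eta+\rho)$ is known. \citet{at} obtained it under a sup-norm entropy condition, and \citet{zhang} for compositional models on a cube. Both minimize a classification loss, which does not supply the value estimates that a Bellman iteration needs. For functional covariates, principal component analysis (PCA) has been combined with single-stage treatment rules \citep{laber} and with neural classifiers \citep{wang}. Bounds for PCA and principal component regression with sub-Gaussian covariates are given by \citet{reiss} and \citet{hucker}.

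This paper makes three contributions. Methodologically, we modify the regression step so that it controls the whole distribution of the Bellman error and selects $\kappa$ and the network from the data. Theoretically, we obtain error and regret bounds for an arbitrary spectrum. Under exponential decay they remove the second and third terms of \eqref{eq:old} and the term $\eta\rho/2$ in \eqref{eq:oldreg}. Finally, we prove lower bounds that match for every profile of unexplained variance. For $\eta\le1$, we also show that no better exponent depending only on $(\rho,\eta)$ is possible even when the states are uniform on a cube.

Section \ref{s:prelim} sets up the problem and Section \ref{s:method} describes the algorithm. Section \ref{s:theory} states the results and Section \ref{s:disc} discusses their limits. The proofs are in the Appendix.

\section{Preliminary}\label{s:prelim}
\subsection{Data and Notations}
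A state is $S=(X,Z)$, with low frequency part $X\in\R^{m_0}$ and high frequency part $Z\in\R^m$. We allow $m=\infty$, reading $\R^\infty$ as $\ell^2$. The action set $\cA$ is finite. A transition is a tuple $(S,A,Y,S')$ with reward $|Y|\le R_{\max}$. We scale the rewards so that $R_{\max}/(1-\gamma)=1$.

The data are $K+1$ independent batches $I_0,\dots,I_K$. Each has $n\ge3$ i.i.d.\ transitions with $(S,A)\sim\sigma$. Fresh samples at each iteration also underlie the analysis of \citet{fan}, on which \citet{gao} rely.

This model covers $N$ independent, stationary, geometrically $\beta$-mixing trajectories of length $T$. Keep one transition in every $\lceil C\log(NT)\rceil$. For large $C$, the retained data are within total variation distance $1/(NT)$ of an i.i.d.\ sample \citep{yu}. Our losses are bounded, so the upper bounds below then hold with $n\gtrsim NT/\{K\log(NT)\}$ and an additional term $O(1/(NT))$.

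We write $\E$ for expectation over the data and $E_\nu$ for integration against $\nu$. The Euclidean norm is $\|\cdot\|$. We put $y_+=\max(y,0)$, and $[y]=y_+-(y-1)_+$ denotes clipping to $[0,1]$, applied coordinatewise. Finally, $\tn=n/\log^3n$.

\subsection{Assumptions, Policies and Value Functions}
The process is a time-homogeneous Markov decision process with discount $\gamma\in[0,1)$. The optimal Q-function $Q^*$ is the fixed point of
\[
\cT f(s,a)=E\{Y+\gamma\max_{a'}f(S',a')\mid S=s,A=a\},
\]
and $V^*=\max_aQ^*(\cdot,a)$. Let $V^\pi$ be the value function of a policy $\pi$, and let $\mu$ be the initial state distribution. We measure performance by
\[
\cE_Q(s)=\max_a|Q(s,a)-Q^*(s,a)|,\qquad \Reg(\pi)=E_\mu(V^*-V^\pi).
\]
A distribution is \emph{reachable} if it is the law of $(S_t,A_t)$ for some $t\ge0$, when $S_0\sim\mu$ and the actions follow some sequence of policies.

\subsection{ReLU Network}\label{s:net}
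Let $\hat\lambda_1\ge\hat\lambda_2\ge\cdots$ and $\hat U_1,\hat U_2,\dots$ be the eigenvalues and eigenvectors of $\hat G=n^{-1}\sum_{I_0}ZZ^\top$. Set both to zero beyond the rank of $\hat G$. Define the unstandardized scores and the associated projection by
\[
\hat{\mathbf V}_\kappa(z)=(\langle\hat U_k,z\rangle)_{k\le\kappa},\qquad \hat P_\kappa=\sum_{k\le\kappa}\hat U_k\hat U_k^\top .
\]

For integers $\kappa\ge0$ and $d,\ell\ge1$, consider ReLU networks with input $(x,\hat{\mathbf V}_\kappa(z))$ whose depth, hidden widths and number of nonzero parameters are at most $d$, and whose parameters lie in $2^{-\ell}\mathbb Z\cap[-2^\ell,2^\ell]$. Let $\cF(\kappa,d,\ell)$ be the set of functions $f$ such that each $f(\cdot,a)$ is such a network, truncated to $[-1,1]$. Counting the positions and values of the nonzero parameters gives
\begin{equation}\label{eq:count}
\log|\cF(\kappa,d,\ell)|\le C|\cA|\,d\{\ell+\log(m_0+\kappa+d+1)\}.
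\end{equation}
Let $\cF$ be the union of these classes. Following the complexity regularization of \citet{barron}, define
\[
D(f)=\min\{\log|\cF(\kappa,d,\ell)|+\kappa+d+\ell:\ f\in\cF(\kappa,d,\ell)\}.
\]
Then $\sum_{f\in\cF}e^{-D(f)}\le\sum_{\kappa,d,\ell}e^{-\kappa-d-\ell}\le1$.

\section{Multiscale Spectral Fitted Q-Iteration}\label{s:method}
Under a margin condition, a small error spread over many states rarely changes a decision, while a large error on a few states can. The mean squared error does not separate these cases. We therefore fit one network for each size of error.

Given a batch with responses $R$ and a tolerance $\epsilon$, compare two functions by
\[
\Upsilon_\epsilon(f,g)=\frac1n\sum\operatorname{sign}(f-g)\,\one\{|f-g|>4\epsilon\}\Big(\frac{f+g}2-R\Big).
\]
The sum is over the batch, and $f,g$ are evaluated at $(S,A)$. A positive value is evidence against $f$. With $\pen(f)=8D(f)/(n\epsilon)$, define
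\begin{equation}\label{eq:crit}
\Gamma_\epsilon(f)=\sup_{g\in\cF}\{\Upsilon_\epsilon(f,g)-\pen(g)\}+\pen(f).
\end{equation}
This criterion has a minimizer, because $\Upsilon_\epsilon$ is bounded and the sublevel sets of $D$ are finite. All ties are broken by fixed measurable rules.

\begin{algorithm}[ht]
\caption{Multiscale Spectral Fitted Q-Iteration}\label{alg}
\begin{algorithmic}
\STATE {\bfseries Input:} batches $I_0,\dots,I_K$ and the discount $\gamma$.
\STATE Compute $\hat G$ from $I_0$. Set $\tilde Q_0=0$, $J=\lfloor\log_2n\rfloor$ and $\epsilon_j=2^{-j}$.
\FOR{$k=1$ {\bfseries to} $K$}
\STATE On $I_k$, form the responses $R=Y+\gamma\max_a\tilde Q_{k-1}(S',a)$.
\STATE For $j=0,\dots,J$, let $\hat f_j$ minimize $\Gamma_{\epsilon_j}$ over $\cF$.
\STATE Set $F_J=\hat f_J$. For $j=J-1,\dots,0$, let $F_j$ be the pointwise projection of $F_{j+1}$ onto $[\hat f_j-6\epsilon_j,\hat f_j+6\epsilon_j]$.
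\STATE Set $\tilde Q_k=F_0$.
\ENDFOR
\STATE {\bfseries Return} $\tilde Q_K$ and a deterministic greedy policy $\pi_K$ for it.
\end{algorithmic}
\end{algorithm}

In Algorithm \ref{alg}, coarse fits can use small networks and so are seldom wrong by more than their tolerance. The projections let them correct the occasional large errors of fine fits. Each $F_j$ lies between $F_{j+1}$ and $\hat f_j$, and projections can be written with ReLU units. Hence each $\tilde Q_k(\cdot,a)$ is a ReLU network bounded by one, and $|R|\le1$.

The ingredients have precedents. Comparing functions only where they disagree is the idea of \citet{amortila}. They obtain a tail bound at one level, for a finite class that approximates the target in sup-norm. We need all levels at once, and PCA does not give a sup-norm approximation. The penalized form of \eqref{eq:crit} follows \citet{baraud}. The projection step is a variant of the rules of \citet{lepski} and \citet{gn}.

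\section{Asymptotic Properties}\label{s:theory}
We begin with the function classes. Let $\mathcal C_t(\beta,H)$ be the H\"older ball on $[0,1]^t$ with smoothness $\beta$ and radius $H$. As in \citet{sh}, the top derivatives have order $\lceil\beta\rceil-1$.

\begin{definition}
Fix $q$ and $(p_j,t_j,\beta_j)_{j\le q}$. The class $\cG$ consists of the compositions $\varphi_q\circ\cdots\circ\varphi_1$, where $\varphi_j:[0,1]^{p_j}\to[0,1]^{p_{j+1}}$ for $j<q$, $\varphi_q:[0,1]^{p_q}\to\R$, and each component of $\varphi_j$ is a function in $\mathcal C_{t_j}(\beta_j,H)$ of $t_j$ of its arguments. Put
\[
b_j=\prod_{l>j}\min(\beta_l,1),\qquad b=b_0,\qquad \rho=\max_{1\le j\le q}\frac{t_j}{\beta_jb_j}.
\]
\end{definition}

\begin{definition}
The class $\cG_0$ consists of the functions $h(s,a)=\varphi^{(a)}([W_as+v_a])$, where $\varphi^{(a)}\in\cG$, each of the $p_1$ rows of $W_a$ has Euclidean norm at most $H$, and $|v_a|_\infty\le H$.
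\end{definition}

The class of \citet{gao} corresponds to matrices $W_a$ that select and rescale the at most $t_1p_2$ coordinates read by the first layer. General rows also allow weighted averages of the high frequency record. We make three assumptions.

\begin{assumption}\label{a:var}
Under $\sigma$, $E\|X\|^2\le B$, and the eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$ of $G=E(ZZ^\top)$ satisfy $\sum_{k>j}\lambda_k\le\Lambda_j$ for all $j\ge0$. Here $(\Lambda_j)$ is any nonnegative sequence with $\Lambda_0\le B$ and $\Lambda_j=0$ for $j\ge m$.
\end{assumption}

\begin{assumption}\label{a:comp}
$\cT f\in\cG_0$ whenever each $f(\cdot,a)$ is a ReLU network bounded by one.
\end{assumption}

\begin{assumption}\label{a:conc}
Every reachable distribution $\nu$ satisfies $\nu\le c_\omega\sigma$.
\end{assumption}

For centered $Z$, the number $\Lambda_j$ bounds the variance left unexplained by $j$ components. Every state with a finite second moment satisfies Assumption \ref{a:var} for some profile.

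Assumption \ref{a:comp} is the completeness condition of \citet{gao}. We state it for networks of every size because our algorithm selects the size. For a cube of fixed dimension, it follows from their condition imposed at $\kappa=m$ along their growing architectures. Indeed, those networks are uniformly dense in the continuous functions bounded by one, $\cT$ is continuous in sup-norm, and the composition class is compact.

Assumption \ref{a:conc} is the bound on concentration coefficients that \citet{gao} derive from a bounded transition density. We need no density, and we assume nothing about eigenvectors.

The rates are expressed through
\begin{equation}\label{eq:psi}
\bar\lambda_k=\min_{0\le j<k}\frac{\Lambda_j}{k-j},\qquad
\Psi_n(u)=\frac1{nu^{2+\rho}}+\min_{\kappa\ge0}\Big\{\frac{\kappa}{nu^2}+\frac{\bar\lambda_{\kappa+1}}{u^{2/b}}\Big\}.
\end{equation}
Constants $c,C>0$ may depend on $\gamma,|\cA|,m_0,B,c_\omega$, the parameters of $\cG$, and the margin constants below. They do not depend on $n$, $K$, $m$ or the profile $(\Lambda_j)$.

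\begin{theorem}[Convergence of Estimated Q-Function]\label{t:q}
Under Assumptions \ref{a:var}--\ref{a:conc}, Algorithm \ref{alg} satisfies, for every positive $u\ge4\gamma^K$,
\begin{equation}\label{eq:tail}
\E\,\mu(\cE_{\tilde Q_K}>u)\le C\Psi_{\tn}(u).
\end{equation}
Moreover,
\begin{equation}\label{eq:mse}
\E\|\cE_{\tilde Q_K}\|_{2,\mu}^2\le C\Big\{\tn^{-2/(2+\rho)}+\log n\cdot\min_{\kappa\ge0}\Big(\frac\kappa\tn+\bar\lambda_{\kappa+1}^{\,b}\Big)+\gamma^{2K}\Big\}.
\end{equation}
The bound \eqref{eq:mse} also holds for the least squares version, in which $\tilde Q_k$ minimizes $n^{-1}\sum_{I_k}(f-R)^2+32D(f)/n$ over $\cF$.
\end{theorem}

The tail bound \eqref{eq:tail} is what improves the regret. Let $\operatorname{gap}(s)$ be the smallest positive value of $V^*(s)-Q^*(s,a)$ over $a$, or $\infty$ if there is none.

\begin{assumption}\label{a:margin}
For some $\eta\ge0$, every reachable $\nu$ and every $u>0$, we have $\nu\{\operatorname{gap}(S)\le u\}\le c_\eta u^\eta$.
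\end{assumption}

With a bounded transition density, this follows from the margin condition under $\mu$ and Lebesgue measure that \citet{gao} use. Let $\varepsilon_n(\eta)$ be the unique solution of $\Psi_n(u)=u^\eta$. Appendix \ref{app:rates} shows that, within a factor of three,
\begin{equation}\label{eq:eps}
\varepsilon_n(\eta)\asymp n^{-1/(2+\eta+\rho)}+\min_{\kappa\ge0}\Big\{(\kappa/n)^{1/(2+\eta)}+\bar\lambda_{\kappa+1}^{\,b/(2+b\eta)}\Big\}.
\end{equation}

\begin{theorem}[Convergence of State-Value Function]\label{t:reg}
Under Assumptions \ref{a:var}--\ref{a:conc} and \ref{a:margin}, Algorithm \ref{alg} satisfies
\[
\E\Reg(\pi_K)\le C\{\varepsilon_{\tn}(\eta)+\gamma^K\}^{1+\eta}.
\]
\end{theorem}

Both theorems are sharp. Let $\cM_\eta$ be the set of decision processes, together with $\mu$ and $\sigma$, that satisfy the four assumptions with given constants and a given profile.

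\begin{theorem}[Minimax Lower Bounds]\label{t:low}
Let $|\cA|=2$. Suppose that $t_j\le\min(m_0,p_1,\dots,p_j)$ for some $j$ attaining the maximum in $\rho$, and that $B,H,c_\omega,c_\eta$ are sufficiently large constants. For every profile, every $n$, and every estimator $\hat Q$ and policy $\hat\pi$ based on $n$ i.i.d.\ transitions,
\begin{gather*}
\sup_{\cM_\eta}\E\Reg(\hat\pi)\ge c\,\varepsilon_n(\eta)^{1+\eta},\qquad
\sup_{\cM_0}\E\|\cE_{\hat Q}\|_{2,\mu}^2\ge c\,\varepsilon_n(0)^2,\\
\sup_{\cM_0}\E\,\mu(\cE_{\hat Q}>u)\ge c\min\{1,\Psi_n(u)\}\quad\text{for }0<u\le c.
\end{gather*}
\end{theorem}

The condition on $t_j$ lets the hardest layer receive $t_j$ free inputs; \citet{sh} uses a condition of the same kind. Take $K=\lceil\log n/(1-\gamma)\rceil$, so that $\gamma^K\le1/n$ and Algorithm \ref{alg} uses $O(n\log n)$ transitions. The upper and lower bounds then agree up to logarithmic factors.

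\begin{corollary}\label{cor}
Take this $K$, suppose the four assumptions hold, and let constants also depend on the decay parameters.

(i) If $\lambda_k=O(e^{-\zeta k})$ with $\zeta>0$, then uniformly in $m$,
\[
\E\|\cE_{\tilde Q_K}\|_{2,\mu}^2\le C\Big(\frac{\log^3n}n\Big)^{\frac2{2+\rho}},\qquad
\E\Reg(\pi_K)\le C\Big(\frac{\log^3n}n\Big)^{\frac{1+\eta}{2+\eta+\rho}}.
\]

(ii) Let $m=\infty$ and $\Lambda_j\asymp(j+1)^{1-\zeta}$ with $\zeta>1$, as when $\lambda_k\asymp k^{-\zeta}$. In the setting of Theorem \ref{t:low}, the minimax regret is, up to logarithmic factors,
\[
n^{-(1+\eta)/\{2+\eta+\max(\rho,\rho')\}},\qquad\text{where }\rho'=(2/b+\eta)/\zeta .
\]
\end{corollary}

Part (i) improves \eqref{eq:oldreg} by a power of $n$ for every $\eta>0$. For $\eta=1$ and $\rho=2$, the rate $n^{-1/3}$ becomes $n^{-2/5}$. As $\eta\to\infty$, the new exponent tends to one, while the old one tends to $2/(2+\rho)$.

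Part (ii) shows how much decay is needed. The high frequency covariates leave the mean squared error exponent unchanged exactly when $\zeta\ge2/(b\rho)$. They leave the regret exponent unchanged exactly when $\zeta\ge(2/b+\eta)/\rho$. Between these thresholds they slow down policy learning but not estimation.

Theorem \ref{t:low} uses discrete state distributions, whereas \citet{gao} work with densities bounded above and below. For H\"older classes, such densities permit the faster rate $n^{-(1+\eta)/(2+\rho)}$ in classification \citep{at}. Our last result rules out this gain for general compositions.

\begin{theorem}[Lower Bound with Uniform States]\label{t:unif}
Let $\rho>0$, $0<\eta\le1$, $m_0=|\cA|=2$, and let $m>\eta/\rho$ be an integer. There are a class $\cG$ with index $\rho$ and constants $B,c_\omega,c_\eta$ such that, for every $n$ and every policy $\hat\pi$ based on $n$ i.i.d.\ transitions,
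\[
\sup\E\Reg(\hat\pi)\ge c_m\,n^{-(1+\eta)/(2+\eta+\rho-\eta/m)} .
\]
Here $c_m>0$ does not depend on $n$. The supremum is over the members of $\cM_\eta$ in which $\mu$, $\sigma$ and all transition laws are uniform, the state space is $[0,1]^{2+m}$, $W_a=I$, $v_a=0$, and the optimal action is almost surely unique.
\end{theorem}

For $m\ge2$ this is slower than $n^{-(1+\eta)/(2+\rho)}$. As $m$ grows, the exponent approaches that of Corollary \ref{cor}(i). So for $\eta\le1$, our exponent is the best possible function of $(\alpha^*,\eta)$ within the original model as well.

\section{Discussions}\label{s:disc}
The minimax regret with mixed frequency states is $\varepsilon_n(\eta)^{1+\eta}$ up to logarithmic factors, and it can be attained adaptively. The penalty $D(f)$ also gives an explicit criterion for selecting the number of components, a matter that \citet{gao} left open.

The results are statistical, and we report no experiments. As in earlier analyses of neural fitted Q-iteration, the optimization problems are assumed to be solved exactly. We give no efficient method for \eqref{eq:crit}. We have not optimized the logarithmic factors or the dependence on $1-\gamma$. We also do not know whether least squares, which attains \eqref{eq:mse}, attains the regret in Theorem \ref{t:reg}.

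\appendix
\section{Proof of Theorems}
We often use the following consequence of \eqref{eq:psi}: for $\tau\ge1$,
\begin{equation}\label{eq:scale}
\tau^{-\max(2+\rho,\,2/b)}\Psi_n(u)\le\Psi_n(\tau u)\le\tau^{-2}\Psi_n(u).
\end{equation}

\subsection{Proof of Theorem \ref{t:q}}
The proof uses three lemmas, proved in Sections \ref{p:pca}--\ref{p:fit}. The first controls what PCA discards along any one direction. Define
\[
\Theta_\kappa(\delta)=\sup_{\|w\|\le1}\sigma\{|\langle w,(I-\hat P_\kappa)Z\rangle|>\delta\}.
\]

\begin{lemma}\label{l:pca}
For all $\kappa\ge0$ and $\delta>0$,
\[
\E\Theta_\kappa(3\delta)\le6\bar\lambda_{\kappa+1}/\delta^2+8(\kappa+1)\log(2n+1)/n .
\]
\end{lemma}

\begin{lemma}\label{l:app}
Fix $I_0$. Let $h\in\cG_0$ with $|h|\le1$, let $1/n\le\epsilon\le1$, and let $0\le\kappa\le n$. There is $g\in\cF$ with $D(g)\le C(\epsilon^{-\rho}+\kappa)\log^3n$ and
\[
\sigma(|g-h|>u)\le C\Theta_\kappa(cu^{1/b})+C/n\qquad\text{for all }u\ge\epsilon .
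\]
\end{lemma}

The third lemma is an oracle inequality for the loss $\cL_\epsilon(f,h)=E_\sigma(|f-h|-\epsilon)_+$.

\begin{lemma}\label{l:fit}
Fix $\cF$, and take $n$ i.i.d.\ copies of $(S,A,R)$ with $(S,A)\sim\sigma$, $|R|\le1$ and $E(R\mid S,A)=h(S,A)$. Let $g\in\cF$ and $0<\epsilon\le1$. A minimizer $\hat f$ of $\Gamma_\epsilon$ satisfies
\[
\E\cL_{5\epsilon}(\hat f,h)\le17\cL_\epsilon(g,h)+128D(g)/(n\epsilon).
\]
The penalized least squares fit $\check f$ satisfies $\E\|\check f-h\|_{2,\sigma}^2\le2\|g-h\|_{2,\sigma}^2+64D(g)/n$.
\end{lemma}

\paragraph{Step 1: one tolerance.} Fix $k$ and condition on $I_0,\dots,I_{k-1}$. The regression function is then $h=\cT\tilde Q_{k-1}\in\cG_0$, and $|h|\le1$. For $\epsilon=\epsilon_j$ and $\kappa\le n$, take $g$ from Lemma \ref{l:app}. Although $h$ depends on $I_0$, the bound in that lemma does not depend on $h$. Lemma \ref{l:pca} therefore gives
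\[
\E\cL_\epsilon(g,h)=\int_\epsilon^2\E\,\sigma(|g-h|>u)\,du\le C\Big\{\bar\lambda_{\kappa+1}\epsilon^{1-2/b}+\frac{(\kappa+1)\log n}n\Big\}.
\]
By Markov's inequality and Lemma \ref{l:fit}, applied conditionally,
\[
\E\,\sigma(|\hat f_j-h|>6\epsilon)\le\frac{\E\cL_{5\epsilon}(\hat f_j,h)}\epsilon\le C\Big\{\frac{\bar\lambda_{\kappa+1}}{\epsilon^{2/b}}+\frac{\epsilon^{-\rho}+\kappa}{\tn\epsilon^2}\Big\}.
\]
For $\kappa>n$ the resulting probability bound is trivial. Minimizing over $\kappa$ bounds the left side by $C\Psi_{\tn}(\epsilon_j)$.

\paragraph{Step 2: all tolerances.} Let $e_k=|\tilde Q_k-\cT\tilde Q_{k-1}|$. Consider a point at which $|\hat f_i-h|\le6\epsilon_i$ for every $i\le j$. There $|F_j-h|\le12\epsilon_j$. Each remaining projection is onto an interval containing $h$, so it cannot increase the distance to $h$. Thus $e_k\le12\epsilon_j$ at that point, and \eqref{eq:scale} gives
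\[
\E\,\sigma(e_k>12\epsilon_j)\le C\sum_{i\le j}\Psi_{\tn}(\epsilon_i)\le C\Psi_{\tn}(\epsilon_j).
\]
It follows that
\begin{equation}\label{eq:one}
\E\,\sigma(e_k>u)\le C\Psi_{\tn}(u)\qquad\text{for all }u>0 .
\end{equation}
Indeed, for $12\epsilon_J\le u\le2$, choose $j$ with $12\epsilon_j\le u<24\epsilon_j$ and use \eqref{eq:scale}. For $u>2$ the left side vanishes. For $u<12\epsilon_J<24/n$ we have $\Psi_{\tn}(u)\ge c$.

\paragraph{Step 3: propagation.} We adapt the usual recursion \citep{munos} to the loss $\cL_\epsilon$. Fix the data and write $\cE=\cE_{\tilde Q_K}$. Since $Q^*=\cT Q^*$,
\[
|\tilde Q_k-Q^*|(s,a)\le e_k(s,a)+\gamma E\{\cE_{\tilde Q_{k-1}}(S')\mid s,a\}.
\]
Let $E'$ refer to the process in which $A_t$ maximizes $|\tilde Q_{K-t}-Q^*|(S_t,\cdot)$. Iterating, and using $|\tilde Q_0-Q^*|\le1$,
\begin{equation}\label{eq:prop}
\cE(s)\le\gamma^K+\sum_{t<K}\gamma^tE'\{e_{K-t}(S_t,A_t)\mid S_0=s\}.
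\end{equation}
If $S_0$ has the state marginal of a reachable law, then each $(S_t,A_t)$ has a reachable law.

Let $u\ge2\gamma^K$ be positive and put $u'=(1-\gamma)u/2$. Insert $e_k\le u'+(e_k-u')_+$ in \eqref{eq:prop} and use Assumption \ref{a:conc}. For every reachable $\nu$,
\[
E_\nu(\cE-u)_+\le c_\omega\sum_{t<K}\gamma^tE_\sigma(e_{K-t}-u')_+ .
\]
By \eqref{eq:one} and \eqref{eq:scale},
\begin{equation}\label{eq:hinge}
\E\sup_{\nu\text{ reachable}}E_\nu(\cE-u)_+\le C\int_{u'}^\infty\Psi_{\tn}(v)\,dv\le Cu\Psi_{\tn}(u).
\end{equation}
Apply this at $u/2$ and use Markov's inequality to obtain \eqref{eq:tail}.

\paragraph{Step 4: squared error.} By \eqref{eq:prop}, the Minkowski and Jensen inequalities, and Assumption \ref{a:conc},
\[
\E\|\cE\|_{2,\mu}^2\le C\big(\gamma^{2K}+\max_k\E\|e_k\|_{2,\sigma}^2\big).
\]
Fix $\kappa$ and put $u_0=\tn^{-1/(2+\rho)}+\bar\lambda_{\kappa+1}^{b/2}\ge1/n$. We may assume $u_0\le1$ and $\kappa\le n$, since otherwise the bound for this $\kappa$ is trivial. By \eqref{eq:one},
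\begin{align*}
\E\|e_k\|_{2,\sigma}^2&\le u_0^2+C\int_{u_0}^2u\Psi_{\tn}(u)\,du\\
&\le u_0^2+C\frac{u_0^{-\rho}}\tn+C\Big(\frac\kappa\tn+\bar\lambda_{\kappa+1}u_0^{2-2/b}\Big)\log n .
\end{align*}
Since $\bar\lambda_{\kappa+1}u_0^{2-2/b}\le\bar\lambda_{\kappa+1}^b$, this proves \eqref{eq:mse}.

For least squares, \eqref{eq:prop} still holds. Take $g$ from Lemma \ref{l:app} with $\epsilon=u_0$. Then $D(g)/n\le C(u_0^{-\rho}+\kappa)/\tn$. Integrating the tail of $|g-h|$ with Lemma \ref{l:pca} gives
\[
\E\|g-h\|_{2,\sigma}^2\le u_0^2+C\{\bar\lambda_{\kappa+1}^b+(\kappa+1)/n\}\log n .
\]
The second part of Lemma \ref{l:fit} now yields the same bound on $\E\|e_k\|_{2,\sigma}^2$. \qed

\subsection{Proof of Theorem \ref{t:reg}}
Put $L(s)=V^*(s)-Q^*(s,\pi_K(s))$. The performance difference identity \citep{kl} states that $\Reg(\pi_K)=\sum_{t\ge0}\gamma^tE_{\nu_t}L$, where $\nu_t$ is the law at time $t$ under $\pi_K$.

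Because $\pi_K$ is greedy, $L\le2\cE$. If $L>4u$, then $\cE>2u$ and so $L\le4(\cE-u)_+$. If $0<L\le4u$, then $\operatorname{gap}\le4u$. Therefore
\[
L\le4u\,\one\{\operatorname{gap}\le4u\}+4(\cE-u)_+ .
\]
Assumption \ref{a:margin} and \eqref{eq:hinge} give $\E\Reg(\pi_K)\le C\{u^{1+\eta}+u\Psi_{\tn}(u)\}$ for positive $u\ge2\gamma^K$. Take $u=\varepsilon_{\tn}(\eta)+2\gamma^K$, for which $\Psi_{\tn}(u)\le u^\eta$. \qed

\subsection{Proof of Theorem \ref{t:low}}
Let $\cA=\{0,1\}$ and $c_0=R_{\max}/4$. Given $\mu$ and a function $r$ with $|r|\le2c_0$, define a process on the support of $\mu$ as follows. Rewards take the values $\pm R_{\max}$, with mean $0$ under action $0$ and mean $r(s)$ under action $1$. The next state is an independent draw from $\mu$. The law $\sigma$ is the product of $\mu$ and the uniform law on $\cA$.

Assumption \ref{a:conc} holds with $c_\omega=2$, and $Q^*(\cdot,1)-Q^*(\cdot,0)=r$. For $|f|\le1$, the function $\cT f(s,a)$ equals $a\,r(s)$ plus a constant in $[-1,1]$. So Assumption \ref{a:comp} holds, after enlarging $H$, whenever $r$ has the compositional form. We use the following version of Assouad's argument.

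\begin{lemma}\label{l:ass}
Let $r_\theta=r_0+\sum_{i\le M}\theta_i\phi_i$ for $\theta\in\{0,1\}^M$, with $|r_\theta|\le2c_0$ and with at most one $\phi_i$ nonzero at each state. Suppose that $n\|\phi_i\|_{2,\mu}^2\le R_{\max}^2/2$, and that $r_0\le-\epsilon<0$ and $r_0+\phi_i\ge\epsilon$ on a set $\Omega_i$. Put $\varpi=\mu(\bigcup_i\Omega_i)$. Then all $\hat\pi$ and $\hat Q$ satisfy
\[
\max_\theta\E_\theta\Reg(\hat\pi)\ge\epsilon\varpi/4,\qquad\max_\theta\E_\theta\,\mu(\cE_{\hat Q}\ge\epsilon/2)\ge\varpi/4 .
\]
\end{lemma}

\begin{proof}
The $\chi^2$ divergence between reward laws with means $y,y'\in[-2c_0,2c_0]$ is at most $4(y-y')^2/(3R_{\max}^2)$. Action $1$ has probability $1/2$. So flipping $\theta_i$ changes the law of the data by Kullback--Leibler divergence at most $1/3$, and hence by total variation at most $1/2$.

The flip reverses the optimal action on $\Omega_i$. For $s\in\Omega_i$, the probability that $\hat\pi$ takes the worse action, averaged over $\theta$, is therefore at least $1/4$. Each such choice costs at least $\epsilon$. Integrating over the disjoint sets $\Omega_i$ proves the first claim. For the second, apply the same argument to the greedy policy of $\hat Q$, which errs on $\Omega_i$ only where $\cE_{\hat Q}\ge\epsilon/2$.
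\end{proof}

We build two families. In each, $\epsilon$ is below a small constant. The law $\mu$ has $M$ atoms of mass $\varpi/M$, with $r_\theta=(2\theta_i-1)\epsilon$ at the $i$th. One further atom has mass $1-\varpi$ and $r_\theta=c_0-\epsilon\ge c_0/2$. Lemma \ref{l:ass} applies if $\varpi\le cM/(n\epsilon^2)$.

\paragraph{Unknown link.} This family combines the constructions of \citet{at} and \citet{sh}. Take $j$ as in the theorem, put $t=t_j$, and define $\delta\le1/2$ by $c_0\delta^{\beta_jb_j}=2\epsilon$. Set $Z$ and all but the first $t$ coordinates of $X$ to zero. The light atoms $x^1,\dots,x^M$ are the points of $\delta\mathbb Z^t\cap[0,1/4]^t$, so $M\ge(4\delta)^{-t}\ge c\epsilon^{-\rho}$. The remaining atom is $x^0=(1,\dots,1)$.

Let $\chi:\R^t\to[0,1]$ be smooth, equal to one on $[-1/4,1/4]^t$, and supported in $(-1/2,1/2)^t$. Define
\[
\varphi_\theta(x)=\chi(x-x^0)+\sum_{i\le M}\theta_i\delta^{\beta_j}\chi\{(x-x^i)/\delta\},\qquad r_\theta=c_0\varphi_\theta^{\,b_j}-\epsilon .
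\]
The supports are disjoint, so $\varphi_\theta\in\mathcal C_t(\beta_j,C)$ takes values in $[0,1]$. To represent $r_\theta$, let the layers before $j$ pass on $t$ coordinates, let layer $j$ compute $\varphi_\theta$, and let each layer $l>j$ apply $y\mapsto y^{\min(\beta_l,1)}$. The last layer absorbs the affine map. This family is available whenever $\varpi\le c/(n\epsilon^{2+\rho})$.

\paragraph{Unknown direction.} Let $M\ge1$ satisfy $\bar\lambda_M>0$, so that $M\le m$. Define $\delta\le1$ by $c_0\delta^b=2\epsilon$. The $i$th light atom has $X=0$ and $Z=\sqrt M\delta\,\mathbf e_i$, where $\mathbf e_i$ is a coordinate vector. The remaining atom has $X=\mathbf e_1$ and $Z=0$. Define
\[
r_\theta(x,z)=c_0\Big[x_1+M^{-1/2}\sum_{i\le M}\theta_iz_i\Big]^b-\epsilon .
\]
The linear form has norm at most $\sqrt2$, and the power is produced by the layers $y\mapsto y^{\min(\beta_l,1)}$.

The matrix $G$ has $M$ eigenvalues equal to $\varpi\delta^2$, and the rest are zero. If $\varpi\delta^2\le\bar\lambda_M$, then $(M-l)\varpi\delta^2\le\Lambda_l$ for every $l<M$, so Assumption \ref{a:var} holds. This family is therefore available whenever
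\[
\varpi\le c\min(a_M,a'_M),\qquad\text{where }a_k=k/(n\epsilon^2),\quad a'_k=\bar\lambda_k\epsilon^{-2/b}.
\]

\paragraph{Conclusion.} Let $\kappa\ge0$ be the least integer with $a_{\kappa+1}\ge a'_{\kappa+1}$. Then either $a_\kappa=0$ or $a_\kappa<a'_\kappa$, so
\[
a_\kappa+a'_{\kappa+1}\le2\max_{1\le M\le\kappa+1}\min(a_M,a'_M).
\]
Hence there is $c_1>0$ such that one of the two families is available whenever $0<\varpi\le\min\{1,c_1\Psi_n(\epsilon)\}$. Taking $\epsilon=3u$ and the largest such $\varpi$ proves the tail bound, by \eqref{eq:scale}.

For the other bounds, note that $\varepsilon_n(\eta)\le\sqrt{1+B}$, because $\Psi_n(u)\le(1+B)u^{-2}$ for $u\ge1$. Take $\epsilon=c_2\varepsilon_n(\eta)$ and $\varpi=\epsilon^\eta$, with $c_2$ small. By \eqref{eq:scale},
\[
c_1\Psi_n(\epsilon)\ge c_1c_2^{-2}\varepsilon_n(\eta)^\eta\ge\varpi .
\]
The probability $\mu(|r_\theta|\le u)$ is zero for $u<\epsilon$ and at most $\epsilon^\eta$ for $u<c_0/2$. So Assumption \ref{a:margin} holds with $c_\eta=(2/c_0)^\eta$. Lemma \ref{l:ass} gives regret at least $\epsilon^{1+\eta}/4$. When $\eta=0$, it also gives mean squared error at least $\epsilon^2/16$. \qed

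\subsection{Proof of Theorem \ref{t:unif}}
Use the processes of the preceding proof, with $\mu$ uniform. The idea is to make the unknown function visible only when the average $\bar z=m^{-1}\sum_iz_i$ is small. Let $\beta=1/\rho$, and for small $\epsilon$ put
\[
\tau=\epsilon^{\eta/m},\qquad M=\big\lfloor(\tau/2)\{c_0/(3\epsilon)\}^\rho\big\rfloor\asymp\epsilon^{\eta/m-\rho}.
\]
Constants in this proof may depend on $m$. With $\chi$ the one-dimensional bump above, define
\begin{align*}
\varphi_\theta(y)&=M^{-\beta}\sum_{i\le M}\theta_i\chi(My-i+1/2),\\
r_\theta(x,z)&=c_0\varphi_\theta(x_2)(\tau-\bar z)_+^\beta-c_0(\bar z-\tau)_+^\beta-\epsilon(1+x_1).
\end{align*}
Then $|r_\theta|\le c_0+2\epsilon\le2c_0$.

\paragraph{Structure.} The first layer computes $(x_1,x_2,\bar z)$. The second computes the four univariate functions $x_1$, $\varphi_\theta(x_2)$, $(\tau-\bar z)_+^\beta$ and $(\bar z-\tau)_+^\beta$. Their $\beta$-H\"older norms are bounded uniformly in $\epsilon$ and $\theta$. The third layer is a polynomial with bounded coefficients. We may thus take
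\[
(t_1,t_2,t_3)=(m,1,4),\qquad(\beta_1,\beta_2,\beta_3)=\big(m\max(1,\beta),\ \beta,\ 4\max(1,\beta)\big).
\]
This class has index $\rho$.

\paragraph{Margin.} We have $\mu(\bar z\le y)\le(my)^m/m!$ for $y\ge0$, with equality for $y\le1/m$. Let $u\le1$. The event $|r_\theta|\le u$ forces $\bar z\le\tau+(u/c_0)^\rho$. This has probability at most $C(\epsilon^\eta+u^\eta)$, since $m\rho>\eta$.

Given $(x_2,z)$, the function $r_\theta$ is affine in $x_1$ with slope $-\epsilon$. So the conditional probability of $|r_\theta|\le u$ is at most $\min(1,2u/\epsilon)$, which is at most $(2u/\epsilon)^\eta$ because $\eta\le1$. Hence $\mu(|r_\theta|\le u)\le Cu^\eta$. In particular, ties have probability zero.

\paragraph{Testing.} Let $\phi_i$ be the coefficient of $\theta_i$ in $r_\theta$, and let
\[
\Omega_i=\{|Mx_2-i+1/2|\le1/4,\ \bar z\le\tau/2\}.
\]
On $\Omega_i$ we have $-2\epsilon\le r_0\le-\epsilon$ and $\phi_i\ge c_0\{\tau/(2M)\}^\beta\ge3\epsilon$. Also $\mu(\bigcup_i\Omega_i)\ge c\epsilon^\eta$. Each $\phi_i$ is at most $C\epsilon$ and vanishes outside a set of measure $C\epsilon^\eta/M$. Hence $\|\phi_i\|_{2,\mu}^2\le C\epsilon^{2+\eta+\rho-\eta/m}$. Lemma \ref{l:ass} applies with $\epsilon=cn^{-1/(2+\eta+\rho-\eta/m)}$ and gives regret at least $c\epsilon^{1+\eta}$. \qed

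\subsection{Proof of Lemma \ref{l:pca}}\label{p:pca}
Let $P_j$ project onto the first $j$ eigenvectors of $G$. For $j\le\kappa$, Ky Fan's maximum principle gives
\[
(\kappa+1-j)\hat\lambda_{\kappa+1}\le\sum_{k>j}\hat\lambda_k\le\operatorname{tr}\{(I-P_j)\hat G\}.
\]
The last term has mean at most $\Lambda_j$. Hence $\E\hat\lambda_{\kappa+1}\le\bar\lambda_{\kappa+1}$, whatever the sample size.

Let $\mathbb P_n$ be the empirical law of $Z_1,\dots,Z_n$ in $I_0$, and let $\mathbb P_n'$ be that of an independent copy $Z_1',\dots,Z_n'$. Write $O_v(\delta)=\{z:|\langle v,z\rangle|>\delta\}$. If $v=(I-\hat P_\kappa)w$ and $\|w\|\le1$, then $\mathbb P_nO_v(\delta)\le\hat\lambda_{\kappa+1}/\delta^2$. By Jensen's inequality,
\begin{equation}\label{eq:ghost}
\E\Theta_\kappa(3\delta)\le\frac{2\bar\lambda_{\kappa+1}}{\delta^2}+\E\sup_{\|v\|\le1}\{\mathbb P_n'O_v(3\delta)-2\mathbb P_nO_v(\delta)\}.
\end{equation}

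Now apply PCA to the pooled sample of size $2n$. Let $\Pi$ project onto its first $\kappa$ eigenvectors, and let $\tilde\lambda$ be its next eigenvalue. Then $\E\tilde\lambda\le\bar\lambda_{\kappa+1}$ and $(\mathbb P_n+\mathbb P_n')O_{(I-\Pi)v}(\delta)\le2\tilde\lambda/\delta^2$. The triangle inequality gives
\[
O_v(3\delta)\subset O_{\Pi v}(2\delta)\cup O_{(I-\Pi)v}(\delta),\qquad
O_{\Pi v}(2\delta)\subset O_v(\delta)\cup O_{(I-\Pi)v}(\delta).
\]
So the supremum in \eqref{eq:ghost} is at most
\[
4\tilde\lambda/\delta^2+\sup_{\|v\|\le1}(\mathbb P_n'-2\mathbb P_n)O_{\Pi v}(2\delta).
\]

Swap each pair $(Z_i,Z_i')$ independently with probability $1/2$. This preserves the joint law and leaves $\Pi$ unchanged. Condition on the points before the swaps. Each $O_{\Pi v}(2\delta)$ is a union of two half-spaces in the variable $\Pi z$, which has dimension at most $\kappa$. By Sauer's lemma, these sets cut out at most $(2n+1)^{2(\kappa+1)}$ patterns on the points.

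For a fixed pattern $O$, the quantity $n(\mathbb P_n'-2\mathbb P_n)O$ is a sum of independent terms. Each is $0$, or $-1$, or uniform on $\{1,-2\}$. Since $(e^{1/4}+e^{-1/2})/2<1$, the exponential of one quarter of this sum has mean at most one. The expected maximum of the sum over patterns is therefore at most $8(\kappa+1)\log(2n+1)$. Substituting in \eqref{eq:ghost} proves the lemma. \qed

\subsection{Proof of Lemma \ref{l:app}}
We use this consequence of Theorem 5 of \citet{sh}. For $0<\tau\le1/2$, every function in $\mathcal C_t(\beta,H)$ is uniformly within $\tau$ of a ReLU network with parameters in $[-1,1]$, depth at most $C\log(1/\tau)$, widths at most $C\tau^{-t/\beta}$, and at most $C\tau^{-t/\beta}\log(1/\tau)$ nonzero parameters. The architecture depends only on $(t,\beta,H,\tau)$.

Fix an action and write $h(s,a)=\varphi([Ws+v])$, with $\varphi=\varphi_q\circ\cdots\circ\varphi_1$. Approximate each component of $\varphi_j$ with $\tau_j=(c\epsilon)^{1/b_j}$. Clip the intermediate outputs to $[0,1]$, which takes two extra layers each time, and compose. The map $\varphi_q\circ\cdots\circ\varphi_{j+1}$ is H\"older continuous with exponent $b_j$. Replacing the layers one at a time therefore gives total error at most $C\sum_j\tau_j^{b_j}\le\epsilon/4$, for small $c$.

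The resulting network has bounded parameters and depth $L\le C\log n$. Its widths and number of nonzero parameters are at most $d'=C\epsilon^{-\rho}\log n$. Round its parameters toward zero to multiples of $2^{-\ell}$. By induction over the layers, the output on the cube changes by at most $2^{-\ell}(L+1)\{C(d'+1)\}^{L+1}$. This is at most $\epsilon/4$ for $\ell=\lceil C\log^2n\rceil$. The rounded network $\tilde\varphi$ thus satisfies $\|\tilde\varphi-\varphi\|_\infty\le\epsilon/2$.

The map $(x,z)\mapsto W(x,\hat P_\kappa z)+v$ is affine in $(x,\hat{\mathbf V}_\kappa(z))$, with coefficients bounded by $H$. Round these in the same way, and call the result $y(s)$. Let $g(s,a)$ be $\tilde\varphi([y(s)])$ truncated to $[-1,1]$. Then $g\in\cF(\kappa,d,\ell)$ with $d\le C(d'+\kappa)$, and \eqref{eq:count} gives the bound on $D(g)$.

For the error we use the continuity of the target $\varphi$, so no Lipschitz constant of the network enters:
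\[
|g(s,a)-h(s,a)|\le\epsilon/2+C|y(s)-Ws-v|_\infty^b .
\]
Let $w_i$ be the part of the $i$th row of $W$ that acts on $z$. The $i$th coordinate of $y(s)-Ws-v$ has absolute value at most
\[
|\langle w_i,(I-\hat P_\kappa)z\rangle|+2^{-\ell}\sqrt{(m_0+\kappa+1)(1+\|s\|^2)} .
\]
If $|g-h|>u\ge\epsilon$, then for some $i$ one of these two terms exceeds $cu^{1/b}$. The first does so with probability at most $\Theta_\kappa(cu^{1/b}/H)$. By Markov's inequality, the second does so with probability at most $C4^{-\ell}n^{1+2/b}\le C/n$. A union bound over rows and actions completes the proof. \qed

\subsection{Proof of Lemma \ref{l:fit}}\label{p:fit}
Write $P$ and $\mathbb P_n$ for population and sample means. Let $(\xi_f)_{f\in\cF}$ be functions of an observation, and let $\lambda>0$ satisfy $|\lambda\xi_f|\le1$. Put
\[
\Xi=\sup_{f\in\cF}\Big\{P\xi_f-\lambda P\xi_f^2-\mathbb P_n\xi_f-\frac{D(f)}{n\lambda}\Big\}.
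\]
Since $e^y\le1+y+y^2$ for $|y|\le1$, we have $Pe^{-\lambda\xi_f}\le\exp(-\lambda P\xi_f+\lambda^2P\xi_f^2)$. Hence $\E e^{n\lambda\Xi}\le\sum_fe^{-D(f)}\le1$, and so $\E\Xi\le0$.

For the first claim, take $\lambda=\epsilon/8$ and
\[
\psi_f=\operatorname{sign}(f-g)\one\{|f-g|>4\epsilon\},\qquad\xi_f=\psi_f\Big(\frac{f+g}2-R\Big).
\]
Put $M(f)=E_\sigma|\psi_f(f-g)|$ and $\cL=\cL_\epsilon(g,h)$. Then $E_\sigma|\psi_f|\le M(f)/(4\epsilon)$ and $|\xi_f|\le2|\psi_f|$. Consequently $P\xi_f^2\le M(f)/\epsilon$, and
\[
P\xi_f=\frac{M(f)}2+E_\sigma\{\psi_f(g-h)\}\ge\frac{M(f)}2-\epsilon E_\sigma|\psi_f|-\cL\ge\frac{M(f)}4-\cL .
\]
As $\mathbb P_n\xi_f=\Upsilon_\epsilon(f,g)$, every $f\in\cF$ satisfies
\[
\Upsilon_\epsilon(f,g)+\pen(f)\ge M(f)/8-\cL-\Xi .
\]
We use this inequality twice. Choosing $g$ as the competitor in \eqref{eq:crit} gives
\[
\Gamma_\epsilon(\hat f)\ge M(\hat f)/8-\cL-\Xi-\pen(g).
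\]
The antisymmetry of $\Upsilon_\epsilon$ gives $\Gamma_\epsilon(g)\le\cL+\Xi+\pen(g)$. Since $\Gamma_\epsilon(\hat f)\le\Gamma_\epsilon(g)$, we obtain $\E M(\hat f)\le16\{\cL+\pen(g)\}$. The claim follows from $\cL_{5\epsilon}(\hat f,h)\le M(\hat f)+\cL$.

For the second claim, take $\lambda=1/32$ and $\xi_f=(f-R)^2-(h-R)^2$. Then $|\xi_f|\le4$, $P\xi_f=\|f-h\|_{2,\sigma}^2$ and $P\xi_f^2\le16P\xi_f$. Therefore
\[
\tfrac12\|\check f-h\|_{2,\sigma}^2\le\mathbb P_n\xi_{\check f}+32D(\check f)/n+\Xi\le\mathbb P_n\xi_g+32D(g)/n+\Xi .
\]
Taking expectations completes the proof. \qed

\section{Details of the Rates and the Number of Components}\label{app:rates}
By \eqref{eq:scale}, $\Psi_n$ is continuous and decreases strictly from $\infty$ to $0$, so $\varepsilon_n(\eta)$ is well defined. Let $v$ be the right side of \eqref{eq:eps}. At $u=\varepsilon_n(\eta)$ and the minimizing $\kappa$ in \eqref{eq:psi}, each of the three terms of $\Psi_n(u)$ is at most $u^\eta$. This gives $v\le3\varepsilon_n(\eta)$. Conversely, $\Psi_n(v)\le3v^\eta$, so $\Psi_n(2v)\le(2v)^\eta$ and $\varepsilon_n(\eta)\le2v$. This proves \eqref{eq:eps}.

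\begin{proof}[Proof of Corollary \ref{cor}]
(i) Take $\Lambda_j=\sum_{k>j}\lambda_k$, so that $\bar\lambda_{\kappa+1}\le\Lambda_\kappa\le Ce^{-\zeta\kappa}$. For $\kappa=\lceil\log n/(b\zeta)\rceil$ we have $\bar\lambda_{\kappa+1}^b\le C/n$. The minima in \eqref{eq:mse} and \eqref{eq:eps} are then at most $n^{-1}$ and $n^{-1/(2+\eta)}$ respectively, up to logarithmic factors. Since $\rho>0$, the first term dominates in both formulas. Theorems \ref{t:q} and \ref{t:reg} give the claim.

(ii) Here $\bar\lambda_k\asymp k^{-\zeta}$. Every term in its defining minimum is at least $ck^{-\zeta}$, and $j=\lfloor k/2\rfloor$ attains this order. The minimum in \eqref{eq:eps} therefore has the order of
\[
\min_{\kappa\ge0}\big\{(\kappa/n)^{1/(2+\eta)}+(\kappa+1)^{-1/\rho'}\big\}\asymp n^{-1/(2+\eta+\rho')},
\]
attained at $\kappa\asymp n^{\rho'/(2+\eta+\rho')}$. Theorems \ref{t:reg} and \ref{t:low} give the claim.
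\end{proof}

\end{document}
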